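\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Short-Time Fourier Phase Retrieval\\ without Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Eldar, Sidorenko, Mixon, Barel and Cohen that a nonvanishing signal is determined by the magnitude of its short-time Fourier transform (STFT). The existing proofs begin by inverting an $N\times N$ circulant system to find the moduli of the signal. We give a proof that omits this stage. A single autocorrelation lag fixes the signal up to a global phase and one positive number. That number equals one automatically when the signal length $N$ is odd, and by one alternating sum when $N$ is even. As a consequence, the spectral hypothesis on the window can be dropped for odd $N$, and is needed at only one frequency for even $N$.
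\end{abstract}

\section{Introduction}

A 1D signal is rarely determined by its Fourier magnitude. A common remedy, used in speech processing and in ptychography, is to record the Fourier magnitudes of overlapping windowed sections, that is, the magnitude of the short-time Fourier transform (STFT). Uniqueness results for such data go back to Nawab, Quatieri and Lim \cite{NQL83}, who worked with the autocorrelations of the sections.

For periodic signals, Eldar, Sidorenko, Mixon, Barel and Cohen \cite[Theorem~1]{ESMBC15} gave conditions on a window of length $W$ under which every signal without zero entries is determined up to a global phase. Their proof has two stages. First, the energies of the sections are written as a circulant linear system in the squared moduli of the signal, which is solved by diagonalizing it with the discrete Fourier transform (DFT). Second, relative phases are read from the autocorrelations at lag $W-1$ and propagated.

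Later proofs keep the first stage. Li \emph{et al.} extend the theorem to several windows, and obtain the moduli from an explicit deconvolution formula \cite[Lemma~III.4]{LCHSS16}. Bojarovska and Flinth \cite[Theorem~2.4]{BF16} and Bendory, Eldar and Boumal \cite[Proposition~III.4]{BEB18} prove a companion result, under different hypotheses, by deconvolving at two lags. When the deconvolution is singular, the missing information can sometimes be restored \cite{FKMS20,B23,B26}. In particular, Forstner \emph{et al.} \cite{FKMS20} use relations between different lags to restore up to one lost Fourier coefficient per lag.

Here we prove the theorem of \cite{ESMBC15} without the first stage. The lag $W-1$, previously used only for the phases, already determines the moduli up to one positive number. The $N\times N$ system is therefore replaced by a parity check, and no matrix, diagonalization or division by the spectrum of the window remains. The same argument yields the conclusion under a weaker hypothesis.

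Three ingredients are borrowed. The identity at lag $W-1$ is from \cite{ESMBC15}. Comparing two solutions through their entrywise ratio follows \cite{BF16}. The fact that pairwise products around an odd cycle determine the moduli of their factors is familiar from rank-one matrix completion; see Singer and Cucuringu \cite{SC10}. Our contribution is to observe that these, with one alternating sum, make the deconvolution unnecessary. No cited result is assumed in the proofs.

\section{Uniqueness from STFT Measurements}

\subsection{The STFT}

All signals and windows are complex and $N$-periodic. The STFT of $x[n]$ with window $g[n]$ and unit separation between sections ($L=1$ in \cite{ESMBC15}) is
\begin{equation}
\label{eq:stft}
X_g(m,k)=\sum_{n=0}^{N-1}x[n]g[m-n]e^{-j2\pi kn/N}.
\end{equation}
The length $W$ of $g$ is the number of points in a shortest cyclic interval containing its support. We write $d=W-1$, and let
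\[
V[k]=\sum_{n=0}^{N-1}|g[n]|^2e^{-j2\pi kn/N}.
\]
Translating $g$ only relabels $m$ and leaves $|V[k]|$ unchanged. We may thus take $g$ to be supported in $[0,d]$, with $g[0]g[d]\neq0$.

Our only tool is the autocorrelation formula
\begin{align}
r(m,\ell)&:=\frac1N\sum_{k=0}^{N-1}|X_g(m,k)|^2e^{j2\pi k\ell/N}\nonumber\\
&=\sum_{p=0}^{d}g[p]\overline{g[p+\ell]}\,x[m-p]\overline{x[m-p-\ell]}.
\label{eq:corr}
\end{align}
To check it, expand $|X_g(m,k)|^2$ as a double sum over $n$ and $n'$. Averaging over $k$ keeps the terms with $n'\equiv n-\ell \pmod N$, and we then put $p=m-n$.

\subsection{Phase Retrieval}

The following is \cite[Theorem~1]{ESMBC15}, with the final assertion added.

\begin{theorem}
\label{thm:main}
Suppose that $g$ has length $W\geq2$ and that
\begin{itemize}
\item[(i)] $V[k]\neq0$ for all $k$,
\item[(ii)] $N\geq2W-1$, and
\item[(iii)] $\gcd(N,W-1)=1$.
\end{itemize}
If $x$ has no zero entries and $y$ is any signal with $|Y_g|=|X_g|$, then $y=cx$ for a constant $c$ with $|c|=1$. The square window $1_{[0,W-1]}$ satisfies (i) whenever $\gcd(N,W)=1$. Moreover, uniqueness persists if (i) is weakened to
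\begin{itemize}
\item[(i$'$)] $N$ is odd, or $N$ is even and $V[N/2]\neq0$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\ell=d$ in \eqref{eq:corr}. For $1\leq p\leq d$, condition (ii) gives $d<p+d<N$, so $g[p+d]=0$. Hence
\begin{equation}
\label{eq:edge}
r(m,d)=g[0]\overline{g[d]}\,x[m]\overline{x[m-d]}.
\end{equation}
Since $x$ and $y$ have the same $r$, the ratio $q[n]=y[n]/x[n]$ satisfies $q[m]\overline{q[m-d]}=1$ for all $m$. With $c=q[0]\neq0$, this says that
\begin{equation}
\label{eq:alt}
(q[0],q[d],q[2d],q[3d],\ldots)=(c,\,1/\bar c,\,c,\,1/\bar c,\ldots).
\end{equation}
By (iii), every entry of $q$ occurs in this list. It therefore suffices to show that $|c|=1$, for then $1/\bar c=c$ and $y=cx$.

If $N$ is odd, then $c=q[Nd]=1/\bar c$, and we are done.

If $N$ is even, then $d$ is odd, so $q[n]$ equals $c$ for even $n$ and $1/\bar c$ for odd $n$. The alternating energy $A(x)=\sum_{n=0}^{N-1}(-1)^n|x[n]|^2$ thus satisfies $A(y)>A(x)$ if $|c|>1$, and $A(y)<A(x)$ if $|c|<1$. But \eqref{eq:corr} and $(-1)^m=(-1)^p(-1)^{m-p}$ give
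\begin{equation}
\label{eq:energy}
\sum_{m=0}^{N-1}(-1)^m r(m,0)=V[N/2]\,A(x),
\end{equation}
and likewise for $y$. As $V[N/2]\neq0$, we get $A(y)=A(x)$, so $|c|=1$.

Finally, let $g=1_{[0,W-1]}$ with $\gcd(N,W)=1$. Then $V[0]=W$. For $0<k<N$ and $z=e^{-j2\pi k/N}$, we have $(1-z)V[k]=1-z^W\neq0$, because $N$ does not divide $kW$.
\end{proof}

\subsection{The Role of Parity}

The proof of Theorem~\ref{thm:main} is complete, and what follows concerns its scope. Condition (i$'$) is strictly weaker than (i). For example, the square window with $W=3$ and $N=9$ has $V[3]=V[6]=0$. The circulant system of \cite{ESMBC15} is then singular, yet every nonvanishing signal is determined.

One may ask whether the separate treatment of even $N$ could be avoided by discarding (i$'$) as well. The next theorem shows that it cannot. Call $g$ \emph{symmetric} if $g[d-p]=\overline{g[p]}$ for $0\leq p\leq d$. Such windows are known to make the deconvolution singular in even dimension \cite[Proposition~3]{FKMS20}. When $W$ is also even, uniqueness itself fails.

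\begin{theorem}
\label{thm:even}
Let $N$ and $W$ be even and let $g$ be symmetric. Then $x=(1,2,\ldots,1,2)$ and $y=(2,1,\ldots,2,1)$ satisfy $|X_g|=|Y_g|$.
\end{theorem}

\begin{proof}
Fix $m$ and $k$, and put $z=e^{j2\pi k/N}$. Since $d$ is odd, $y[m-d+p]=x[m-p]$ for every $p$. Replacing $p$ by $d-p$ and using that $x$ is real, we obtain
\[
\sum_{p=0}^{d}g[p]y[m-p]z^p
=z^d\,\overline{\sum_{p=0}^{d}g[p]x[m-p]z^p}.
\]
By \eqref{eq:stft}, the two sides have moduli $|Y_g(m,k)|$ and $|X_g(m,k)|$.
\end{proof}

Under (iii), an even $N$ forces an even $W$. A symmetric window satisfying (ii) and (iii) therefore determines all nonvanishing signals if and only if $N$ is odd. For these windows, which include the square one, the uniqueness proof ends one line after \eqref{eq:alt} is seen to list all of $q$.

\section{Recovery Algorithm}

Like the original argument, ours is constructive. Assume (i$'$), (ii) and (iii), and choose the global phase so that $x[0]=t>0$. By \eqref{eq:edge}, the measurements give $b[m]=x[m]\overline{x[m-d]}$ for all $m$. Set $u_0=1$ and
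\[
u_s=b[sd]/\overline{u_{s-1}},\qquad s=1,\ldots,N.
\]
By induction, $x[sd]=tu_s$ for even $s$ and $x[sd]=u_s/t$ for odd $s$, so only $t$ remains to be found.

For odd $N$, taking $s=N$ gives $t^2=u_N$. For even $N$, let $E$ and $O$ be the sums of $|u_s|^2$ over the even and the odd $s$ in $[0,N-1]$, respectively. Then
\[
Et^2-Ot^{-2}=A(x).
\]
The right side is known from \eqref{eq:energy}, and the left side is strictly increasing in $t>0$, so this quadratic equation in $t^2$ determines $t$.

\section{Conclusion}

We showed that the uniqueness theorem of \cite{ESMBC15} follows from one autocorrelation lag and a parity check. Of the $N$ spectral conditions in its hypothesis, none is needed for odd $N$, and one suffices for even $N$. Deconvolution remains useful beyond this theorem, since it also recovers the moduli of signals with zero entries and leads to error bounds \cite{LCHSS16}. We have not analyzed noise, and it would be of interest to determine how stable recovery can be when (i$'$) holds but (i) fails.

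\end{document}
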